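# Optimal Uniform Confidence Bands for the Marginal Treatment Effect Function in Judge Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies uniform confidence bands for the marginal treatment effect (MTE) function when the instrument is the identity of one of $J$ randomly assigned judges, each deciding $k$ cases. No propensity score needs to be estimated consistently. We assume a threshold selection model without covariates, known bounds on the outcome's mean and sub-Gaussian scale, a known Hölder bound of order $s$ on the MTE, and a known lower bound on the density of the propensity scores. We construct a band with finite-sample coverage. Up to powers of $\log(Jk)$, we then determine the smallest width that any valid band can guarantee when the true MTE has smoothness $t\ge s$ and the density is bounded. The result holds for all $J\ge2$ and $k\ge2\lceil t\rceil$, and one band attains it over a prescribed range of $t$. At this precision, not knowing the scores is costless when $J\le k^{s+1/2}$, and further judges do not help until $J=k^{2s+1/2}$. Beyond that point, valid bands adapt partially to smoothness. With fixed caseloads, four cases per judge give a valid band that shrinks at every model satisfying a completeness condition, whereas three cases may not.

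*Keywords*: marginal treatment effect; uniform confidence band; judge design; many instruments; adaptation.

*JEL Classification*: C12, C14, C21, C26.

## 1 Introduction

The marginal treatment effect (MTE) function describes how the gain from treatment varies with unobserved resistance to it (Heckman and Vytlacil 2005). Its shape shows whether those who are treated first gain the most. Statements about that shape require inference that is uniform over the function's argument.

Many applications use the identity of a randomly assigned decision maker as the instrument. Examples are the investigators in Doyle (2007) and the bail judges in Arnold, Dobbie and Hull (2022). The propensity score is then the judge's leniency, which can be learned only from that judge's own cases.

Tsuda, Jin and Okui (2025) develop a uniform band for the MTE function with an estimated propensity score. Their conditions do not reach this design. Suppose that $J$ judges decide $k$ cases each, so that $n=Jk$, and that leniency is estimated by the judge's treatment rate. Their Assumption 6 asks for a first-stage error of order $o_p(h^3)$, where $h$ is the bandwidth, and so requires $kh^6\to\infty$. Their Assumption 7 implies $nh^7\to0$. Together these give $Jh\to0$, so a kernel window typically contains no judge.

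This paper determines what uniform inference can achieve in judge designs. We call a band *honest* if it has the nominal coverage at every model in a class defined by an $s$-Hölder bound on the MTE, a lower bound on the leniency density, and bounds on the outcome distribution. We ask how narrow an honest band can be when the true MTE has smoothness $t\ge s$, or is a polynomial, and the leniency density is bounded.

Theorem 1 gives the answer, up to powers of $\log n$, for every $J\ge2$ and every $k$ above a fixed minimum. The table shows the two extreme cases.

| Number of judges | Worst case ($t=s$) | Polynomial MTE |
|---|---|---|
| $J\le k^{1/(2s+2)}$ | $J^{-s}$ | $J^{-s}$ |
| $k^{1/(2s+2)}\le J\le k^{s+1/2}$ | $n^{-s/(2s+3)}$ | $n^{-s/(2s+3)}$ |
| $k^{s+1/2}\le J\le k^{2s+1/2}$ | $k^{-s/2}$ | $k^{-s/2}$ |
| $J\ge k^{2s+1/2}$ | $k^{-s/2}$ | $(Jk^{5/2})^{-s/(4s+6)}$ |

In the first two rows, the width is the same as with known leniencies. For the smoothness $s=2$ used by Tsuda, Jin and Okui (2025), this requires only $k\ge n^{2/7}$. In the third row, the caseload alone determines the width.

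The last row differs from the standard theory, in which an honest band cannot shrink faster at smoother functions (Low 1997). Here it can, without any self-similarity condition. Products of residuals from distinct cases of one judge estimate the powers of a candidate curve's error without bias. The data can therefore verify that a curve fits on scales at which judges cannot even be ranked. For $s<t<\infty$, the best power to use rises with $J$, and the optimal exponent has infinitely many breakpoints.

Two further results hold under the same assumptions. Theorem 2 shows that, up to logarithms, testing whether the MTE is constant has the separation rate in the last column, while testing monotonicity has the rate in the middle column. Theorem 3 treats fixed caseloads. With four cases per judge, an honest band shrinks to the true function at every complete model, including normal selection models in which the treated outcome is correlated with resistance. An example shows that three cases are not enough.

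Section 2 sets out the model. Sections 3 and 4 construct the estimators and the band. Section 5 states the results, and Section 6 concludes. Proofs are in the appendices.

### 1.1 Related literature

The closest work on MTE bands is Tsuda, Jin and Okui (2025). Cattaneo, Jansson and Ma (2019) allow on the order of $\sqrt n$ first-stage regressors, with a parametric MTE as an application. Mammen, Rothe and Schienle (2012) and Wu et al. (2026) give upper bounds for regression on an estimated covariate. Heckman, Schmierer and Urzua (2010) and Li, Mao and Song (2026) test for a constant MTE. For judge designs, many-instrument methods mainly target a weighted average effect; see Goldsmith-Pinkham, Hull and Kolesár (2025). We know of no earlier uniform band for the MTE function that allows arbitrarily many judges.

Our use of other cases to sort a judge follows the jackknife idea of Angrist, Imbens and Krueger (1999). Repeated measurements are used for polynomial errors-in-variables models by Hausman et al. (1991). Kato and Sasaki (2019) give bands for errors-in-variables regression with ordinary smooth error. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) study binomial mixtures, which here corresponds to estimating the leniency distribution.

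Like Armstrong and Kolesár (2018), we use a known smoothness bound. Building a confidence set from an estimate of a fit's error goes back at least to Li (1989); see also Robins and van der Vaart (2006). Lee and Barber (2021) use repeated design points for this purpose. Unbiased estimation of even powers and lower bounds by moment matching appear in Lepski, Nemirovski and Spokoiny (1999). Our lower bound must match the moments of two planar measures while keeping each on the graph of a smooth function.

Hu and Schennach (2008) study latent variable models with three measurements under injectivity conditions. Vandermeulen and Scott (2019) prove that four observations per group determine a finite mixture with linearly independent components among all finite mixtures, and that three may not. Parts 2 and 3 of Theorem 3 are counterparts for a continuum of components and for honest inference.

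### 1.2 Notation

We write $|\cdot|$ for the length of an interval or the size of a finite set, and $\nu(\Psi)$ for $\int\Psi\,d\nu$. For $\beta>1$, put $i=\lceil\beta\rceil-1$. The class $\Sigma_I(\beta,L)$ consists of functions on $I$ with $|f^{(a)}|\le L$ for $0\le a\le i$ and $|f^{(i)}(p)-f^{(i)}(p')|\le L|p-p'|^{\beta-i}$. A variable $X$ is $\kappa$-sub-Gaussian if $Ee^{uX}\le e^{\kappa^2u^2/2}$ for all $u$.

The positive constants $c$ and $C$ may vary between occurrences. They depend only on the fixed quantities $(s,d,L,\underline g,\bar g,\mathcal P,\alpha)$ introduced below.

## 2 Framework

Judge $j\le J$ has unobserved leniency $P_j$. Case $i\le k$ of that judge has potential outcomes $Y^0_{ji},Y^1_{ji}$ and resistance $V_{ji}$.

**Assumption 1.** The $P_j$ are i.i.d. with distribution $G$ on $[0,1]$. The vectors $(Y^0_{ji},Y^1_{ji},V_{ji})$ are i.i.d., integrable and independent of the leniencies, with $V_{ji}\sim U(0,1)$. We observe
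$$D_{ji}=1\{V_{ji}\le P_j\},\qquad Y_{ji}=D_{ji}Y^1_{ji}+(1-D_{ji})Y^0_{ji}.$$

This combines random assignment, exclusion and monotonicity. Let $Y(p)=Y^0+1\{V\le p\}(Y^1-Y^0)$ be the outcome under a judge of leniency $p$. With $MTE(v)=E[Y^1-Y^0\mid V=v]$,
$$m(p):=E[Y(p)]=E[Y^0]+\int_0^pMTE(v)\,dv .$$
The target is $MTE=m'$ on a closed interval $\mathcal P\subset[0,1]$ of positive length. We take $J\ge2$ throughout.

## 3 Estimation

The procedure uses a level $\alpha\in(0,1/4)$ and the constants $s>0$, $L\ge1$ and $\underline g\in(0,1)$ of Assumptions 2 and 3 below. It also uses a polynomial degree $d\ge1$ with $k\ge2d$. The candidate curves are
$$\mathcal Q=\Big\{q(p)=\sum_{a=0}^d\theta_ap^a:\ \theta_a\in n^{-1}\mathbb Z,\ |\theta_a|\le3L\Big\}.$$
Set
$$\ell=\lceil s\rceil,\qquad \kappa=1+3dL,\qquad \lambda=\log(10\ell n|\mathcal Q|/\alpha).$$
Then $\max(2,\log n)\le\lambda\le C\log n$.

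We first locate the judges roughly. Let $\hat P_j$ be the treatment rate in the first $k_0=\lfloor(k-2d)/2\rfloor$ cases of judge $j$, and let $\delta=\sqrt{\lambda/(2k_0)}$. If $k_0=0$, put $\hat P_j=\delta=1/2$. These estimates serve only to select judges and are never used as regressors.

Next, form $K=\lfloor(k-k_0)/d\rfloor$ disjoint groups of $d$ cases from each judge's remaining cases. Note that $K\ge\max\{2,k/(2d)\}$. A group $(i_1,\dots,i_d)$ gives the residual
$$R(q)=Y_{ji_1}-\theta_0-\sum_{a=1}^d\theta_aD_{ji_1}\cdots D_{ji_a}.$$
The cases are independent given $P_j$, so
$$E[R(q)\mid P_j]=\Delta_j(q):=m(P_j)-q(P_j).$$

Finally, let $1\le r\le\bar r:=\lfloor\min(K/2,\lambda)\rfloor$. Take $2r$ disjoint blocks of $K_r=\lfloor K/(2r)\rfloor$ residuals of judge $j$, and let $T_{jr}(q)$ be the product of the $2r$ block means. Then
$$E[T_{jr}(q)\mid P_j]=\Delta_j(q)^{2r}.$$

## 4 Uniform confidence band

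Let $\mathcal I$ contain the closed intervals obtained by cutting $\mathcal P$ into $2^i$ equal parts, for all $i\ge0$ with $2^i\le J$. For any interval $I$, cut it into $2\ell+1$ equal closed pieces, and call the odd-numbered pieces $I_0,\dots,I_\ell$. We give two kinds of upper confidence bound for $\max_a\min_{I_a}|m-q|$.

The first uses the judges
$$\mathcal J_a(I)=\{j:[\hat P_j-\delta,\hat P_j+\delta]\subset I_a\}.$$
Let $\bar R_a(I,q)$ be the mean of their $K|\mathcal J_a(I)|$ residuals, and define
$$B_0(I,q)=\max_{0\le a\le\ell}\Big\{|\bar R_a(I,q)|+\kappa\sqrt{2\lambda/(K|\mathcal J_a(I)|)}\Big\}.$$
Put $B_0=\infty$ if some $\mathcal J_a(I)$ is empty.

The second remains useful when $I$ is much shorter than $\delta$. It uses $\mathcal J(I)=\{j:\operatorname{dist}(\hat P_j,I)\le\delta\}$. For $1\le r\le\bar r$, let
$$\epsilon_r=\kappa\sqrt{\lambda/K_r},\qquad \Gamma_r(I)=3\sqrt{\lambda|\mathcal J(I)|}\,(13r\epsilon_r)^{2r},\qquad N_I=\frac{\underline gJ|I|}{12\ell+6}.$$
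With $\hat S_r(I,q)=\sum_{j\in\mathcal J(I)}T_{jr}(q)$, define
$$B_r(I,q)=\Big\{\frac{2\,[\hat S_r(I,q)+\Gamma_r(I)]_+}{N_I}\Big\}^{1/(2r)}$$
if $N_I\ge4\lambda$, and $B_r=\infty$ otherwise.

Let $C_\ell=(2\ell+1)^{\ell+2}$ and $L'=4L(d+1)!$. The band is
$$CB(p)=[-L,L]\cap\bigcap_{I\in\mathcal I:\,p\in I}\ \bigcap_{q\in\mathcal Q}\ \bigcap_{r=0}^{\bar r}\Big[q'(p)\pm C_\ell\Big(\frac{B_r(I,q)}{|I|}+L'|I|^s\Big)\Big].\tag{4.1}$$

**Remark 1.** Dropping intervals from (4.1) only enlarges the band. Coverage is therefore retained if one uses a few triples $(I,q,r)$ chosen after seeing the data.

## 5 Finite-Sample and Asymptotic Theory

We first state the regularity conditions and define the optimal width. Four lemmas then lead to the main theorem. Write $\beta=s+1$, $\gamma=t+1$ and $\sigma=k^{-1/2}$.

**Assumption 2.** For every $p\in[0,1]$, $|m(p)|\le L$ and $Y(p)-m(p)$ is $1$-sub-Gaussian.

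**Assumption 3.** $m\in\Sigma_{\mathcal P}(\beta,L)$, and $G(I)\ge\underline g|I|$ for every interval $I\subset\mathcal P$.

Assumption 2 fixes the units of the outcome and holds for outcomes in $[0,1]$. Assumption 3 says that the MTE has smoothness $s$ and that leniencies are spread over $\mathcal P$. It imposes no smoothness on $G$.

**Definition 1.** Let $\mathcal F$ be the set of models satisfying Assumptions 1–3, and fix $\bar g>1$.

- For $s\le t<\infty$, $\mathcal F_t$ consists of the models in $\mathcal F$ for which $G$ has a density bounded by $\bar g$ and $m\in\Sigma_{[0,1]}(\gamma,L)$.
- $\mathcal F_\infty$ consists of the models in $\mathcal F_s$ for which $m$ is a polynomial of degree at most $d$ with all derivatives bounded by $L$ on $[0,1]$.

**Definition 2.** A band is *honest* if, under every $F\in\mathcal F$, it contains $MTE(p)$ for all $p\in\mathcal P$ with probability at least $1-\alpha$. Its *width* is the supremum of its lengths over $\mathcal P$. The *optimal width* $w_t^*$ is the infimum of those $w$ for which some honest band has width at most $w$ with probability at least $1-\alpha$ under every $F\in\mathcal F_t$.

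The rate is built from
$$\eta_r=\big(\sigma^{1+2r\gamma}\big)^{1/(1+2r\beta)},\qquad v_r=\big(\sigma^{2r}\sqrt{\sigma/J}\big)^{1/(1+2r\beta)}.$$
We set $\eta_0=\sigma$ always, and $\eta_r=0$ for $r\ge1$ when $t=\infty$. Define
$$h_{\rm or}=\max\{J^{-1},n^{-1/(2s+3)}\},\quad H_t=\min\Big\{\sigma,\ \inf_{r\ge1}\max(\eta_r,v_r)\Big\},\quad h_t=\max\{h_{\rm or},H_t\}.\tag{5.1}$$

To interpret these quantities, consider a window of length $\sigma$, within which judges are hard to tell apart. A bump in $m$ of length $h$ adds about $h^{1+2r\beta}$ to the integral of $(m-q)^{2r}$ over the window. It is masked by the approximation error of the true curve if $h\le\eta_r$, and by sampling noise if $h\le v_r$.

The first two lemmas give the upper bound.

**Lemma 1.** Let $f\in\Sigma_I(\beta,L_1)$, and suppose that each of $I_0,\dots,I_\ell$ contains a point where $|f|\le B$. Then $\sup_I|f'|\le C_\ell(B/|I|+L_1|I|^s)$.

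**Lemma 2.** Let $k\ge2d$ and $F\in\mathcal F$. With probability at least $1-\alpha$, the following hold for all $j\le J$, $I\in\mathcal I$, $q\in\mathcal Q$, $0\le a\le\ell$ and $1\le r\le\bar r$.

1. $|\hat P_j-P_j|\le\delta$.
2. If $N_I\ge4\lambda$, the middle third of $I_a$ contains at least $N_I$ leniencies. The $2\delta$-neighborhood $I^+$ of $I$ contains at most $2JG(I^+)+\lambda$ leniencies.
3. If $\mathcal J_a(I)\ne\emptyset$, then $\bar R_a(I,q)$ is within $\kappa\sqrt{2\lambda/(K|\mathcal J_a(I)|)}$ of the mean of $\Delta_j(q)$ over $\mathcal J_a(I)$.
4. With $S_r=\sum_{j\in\mathcal J(I)}\Delta_j(q)^{2r}$, we have $|\hat S_r(I,q)-S_r|\le S_r/2+\Gamma_r(I)$.

The lower bound uses binary outcomes. Take a density $g$ on $[0,1]$ with $\underline g\le g\le\bar g$, and $f\in\Sigma_{[0,1]}(\beta,1/4)$ with $f(0)=0$. Let $F(g,f)$ be a model with leniency density $g$ and
$$\Pr(Y^0=1\mid V)=\tfrac12,\qquad \Pr(Y^1=1\mid V)=\tfrac12+f'(V).$$
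It has $m=1/2+f$ and belongs to $\mathcal F_s$.

Let $p_0$ be the midpoint of $\mathcal P$, and write $x=p-p_0$ and $\tau=|\mathcal P|\sigma/8$. Let $\mu_{g,f}$ be the law of $(x,y)=(P-p_0,f(P))$ when $P$ has density $g$. We write TV for the total variation distance between the laws of the whole sample under two models.

**Lemma 3.** For $F(1,f_0)$ and $F(g,f_1)$, put $\nu=\mu_{g,f_1}-\mu_{1,f_0}$ and
$$\zeta=\max_{a+b\le k}\sigma^{-a-b}|\nu(x^ay^b)|.$$
Then $\mathrm{TV}\le CJ\zeta$. If $f_0=0$ for $\tau\le|x|\le2\tau$, then also $\mathrm{TV}\le C\zeta\sqrt{J/\sigma}$.

Fix a $C^\infty$ function $\omega$ that is odd, has period one, vanishes near the integers, and has $\max|\omega|=1$. The next lemma hides a fast oscillation by reweighting the judges along it and along a slower oscillation next to it.

**Lemma 4.** There is a constant $C_0\ge32$ with the following property. Let $\Lambda\ge1$, $r\ge1$ and $M\ge C_0\Lambda^6$ be integers, and let $h,A_0,A_1>0$ satisfy
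$$\frac{M^2h}{\tau}\max\{1,\Lambda^2A_1/A_0\}^{2r-2}\le1.\tag{5.2}$$
When $r=1$, we allow $A_0=0$ and omit the second factor. Define
$$f_0=A_0\,\omega(Mx/\tau)\,1\{0\le x\le\tau\},\qquad f_1=f_0+A_1\,\omega(x/h)\,1\{-Mh\le x\le0\}.$$
Then there is a density $g$ with values in $[\underline g,\bar g]$, equal to one for $|x|>\tau$, such that $\nu=\mu_{g,f_1}-\mu_{1,f_0}$ satisfies, for $a+b\le\Lambda$,
$$\nu(x^ay^b)=0\ \text{ if }b<2r,\qquad |\nu(x^ay^b)|\le(Mh)^{1+a}A_1^b\ \text{ if }b\ge2r .$$

These lemmas yield the main result.

**Theorem 1.** Let $J\ge2$ and $k\ge2d$. The band (4.1) is honest. For every $t$ with $s\le t\le d$, and for $t=\infty$:

1. Under every $F\in\mathcal F_t$, with probability at least $1-\alpha$, the band covers the MTE function and has width at most $(\log n)^Ch_t^s$.
2. $w_t^*\ge(\log n)^{-C}h_t^s$.

The band does not depend on $t$, while the lower bound also applies to bands designed for a particular $t$. The table in the introduction follows from
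$$h_s=\max\{h_{\rm or},\sigma\},\qquad h_\infty=\max\big\{h_{\rm or},\min\{\sigma,(Jk^{5/2})^{-1/(4s+6)}\}\big\}.$$
The second formula uses the fact that $v_r$ increases in $r$ when $J\sigma\ge1$; see (E.1).

**Remark 2.** Let $J=k^\xi$ with $\xi\ge2s+1/2$ fixed, and let $t$ be finite. Then (5.1) gives $w_t^*=k^{-s\chi/2+o(1)}$ as $k\to\infty$, where
$$\chi=\max_{r\ge1}\frac{1+2r+\min\{2rt,\ \xi-1/2\}}{1+2r(s+1)} .$$
If $t>s$, the unique maximizer at $\xi=2rt+1/2$ is $r$. Thus every even residual moment determines the optimal width for some number of judges.

**Remark 3.** If the $P_j$ are observed, the optimal width is $h_{\rm or}^s$ up to logarithms for every $t$ in Theorem 1. The upper bound follows from Case 1 of Appendix E with $\hat P_j=P_j$ and $\delta=0$. The lower bound of order $h_{\rm or}^s$ is proved there with the $P_j$ revealed.

We turn to hypotheses about shape. Let $\mathcal H$ be a set of functions on $[0,1]$. Define $\rho^*(\mathcal H)$ as the infimum of those $\rho$ for which some test has both error probabilities at most $\alpha$, over $\mathcal F_s$, in testing
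$$MTE\in\mathcal H\qquad\text{against}\qquad\inf_{f\in\mathcal H}\sup_{\mathcal P}|MTE-f|>\rho .$$

**Theorem 2.** Let $J\ge2$ and $k\ge2\lceil s\rceil$. Up to factors between $(\log n)^{-C}$ and $(\log n)^C$, $\rho^*(\mathcal H)$ equals $h_\infty^s$ for the constant functions and $h_s^s$ for the nonincreasing functions.

The last result concerns fixed caseloads. For bounded $\phi$, let $\pi_\phi(p)=E[\phi(Y,D)\mid P=p]$. Call a model *complete* if these functions are dense in $L^2(G)$.

**Theorem 3.** Fix $k$ and let $J\to\infty$.

1. If $k\ge2d$, then $w_\infty^*$ equals $J^{-s/(4s+6)}$ up to logarithmic factors. If $k<2d$, then $w_\infty^*$ is bounded away from zero.
2. If $k\ge4$, there is a band that is honest for every $J$ and whose width tends to zero in probability at every complete model in $\mathcal F$.
3. Let $k\le3$, $\mathcal P\subset[1/6,5/6]$ and $\underline g\le3/8$. There are a complete model $F_0\in\mathcal F$ and $c>0$ such that, for every $J$, every honest band has width at least $c$ with $F_0$-probability at least $1-2\alpha$. This remains true if coverage is required only at complete models.

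By part 1, two cases per judge suffice to verify a constant MTE, four a linear one, and six a quadratic one, without assuming the functional form. The band in part 2 differs from (4.1) and is constructed in Appendix G. Its coverage does not rely on completeness.

**Remark 4.** Suppose that $(Y^1,\Phi^{-1}(V))$ is bivariate normal with nonzero correlation, where $\Phi$ is the standard normal distribution function. Then the model is complete for every $G$.

To see this, let $u\in L^2(G)$ be orthogonal to every $\pi_\phi$, and put $\bar u(v)=E[u(P)1\{P\ge v\}]$. Taking $\phi=D\varphi(Y)$ gives $E[\bar u(V)\mid Y^1]=0$. Bounded completeness of the normal location family gives $\bar u=0$ almost everywhere; under perfect correlation this is immediate. Hence $u\,dG=0$ on $(0,1]$, and $\phi=1$ handles the point zero. Normal selection models lie in $\mathcal F$, for suitable units and $L$, when $\mathcal P\subset(0,1)$ and $G$ satisfies Assumption 3.

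## 6 Conclusion

This paper gives an honest band for the MTE function in judge designs and shows that its width is optimal up to logarithms. The width depends on the number of judges and the caseload separately. When judges are numerous relative to their caseloads, the dependence among one judge's cases permits narrower bands at smooth functions than the worst case allows.

The results are theoretical. The constants in (4.1) are conservative, and we have not studied the band numerically. We do not determine the logarithmic factors, which matter when $k$ is itself only a power of $\log n$. Part 2 of Theorem 3 gives no rate. Continuous covariates and unequal caseloads are not treated.

---

## Appendix A. Proof of Lemma 1

Fix $p\in I$, and let $T$ be the Taylor polynomial of $f$ at $p$ of degree $\ell$. Then $T'(p)=f'(p)$ and $|f-T|\le L_1|I|^\beta$ on $I$. At the $\ell+1$ given points, $|T|\le B+L_1|I|^\beta$.

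These points are at least $|I|/(2\ell+1)$ apart. Each of their Lagrange basis polynomials therefore has derivative at most $\ell(2\ell+1)^\ell/|I|$ in absolute value on $I$. Expanding $T$ in this basis proves the bound. ∎

## Appendix B. Proof of Lemma 2

By Hoeffding's inequality, each instance of item 1 fails with probability at most $2e^{-\lambda}$.

A binomial variable $X$ with mean $\mu$ satisfies $\Pr(X\le\mu/2)\le e^{-\mu/8}$ and $Ee^X\le e^{2\mu}$. The middle third of $I_a$ has expected count at least $2N_I$. Thus each instance of either claim in item 2 fails with probability at most $e^{-\lambda}$.

For the other items, condition on all $(P_j,\hat P_j)$. The sets of judges are then fixed, and the residuals are independent. Each centered residual is the sum of a $1$-sub-Gaussian and a $3dL$-sub-Gaussian variable, so it is $\kappa$-sub-Gaussian. Each instance of item 3 therefore fails with probability at most $2e^{-\lambda}$.

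For item 4, we use two facts about $L^u$ norms with $u\ge2$. A $\kappa$-sub-Gaussian variable has norm at most $\kappa\sqrt u$. Independent centered variables satisfy
$$\Big\|\sum_jX_j\Big\|_u^2\le(u-1)\sum_j\|X_j\|_u^2\tag{B.1}$$
(Rio 2009, Theorem 2.1).

Each block mean equals $\Delta_j$ plus a centered error with $L^\lambda$ norm at most $\epsilon_r$. Expanding the product and using independence gives
$$\|T_{jr}-\Delta_j^{2r}\|_\lambda\le(|\Delta_j|+\epsilon_r)^{2r}-\Delta_j^{2r}.$$
The right side is at most $(e^{1/6}-1)\Delta_j^{2r}$ if $|\Delta_j|\ge12r\epsilon_r$, and at most $(13r\epsilon_r)^{2r}$ otherwise. Apply the triangle inequality to the first kind of judge and (B.1) to the second:
$$\|\hat S_r-S_r\|_\lambda\le(e^{1/6}-1)S_r+\Gamma_r/3 .$$
Since $e(e^{1/6}-1)<1/2$ and $e<3$, Markov's inequality shows that each instance of item 4 fails with probability at most $e^{-\lambda}$.

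Finally, $|\mathcal I|\le2J$. The total failure probability is at most
$$2J|\mathcal Q|(3\ell+5+k)e^{-\lambda}\le10\ell n|\mathcal Q|e^{-\lambda}=\alpha .\qquad∎$$

## Appendix C. Proof of Lemma 3

Given $P=p$ and $f(p)=y$, a case has the law $Q_{p,y}$. This law puts mass $p/2+y$ on $(D,Y)=(1,1)$, mass $p/2-y$ on $(1,0)$, and mass $(1-p)/2$ on each other point. Its density with respect to $Q=Q_{p_0,0}$ is $1+x\phi_1+y\phi_2$, where
$$\phi_1=\frac{D-p_0}{p_0(1-p_0)},\qquad\phi_2=\frac{2D(2Y-1)}{p_0}.$$
Under $Q$, these functions are centered and orthogonal. Call their variances $c_1$ and $c_2$.

Let $\mathsf p_0,\mathsf p_1$ be the densities of one judge's data with respect to $Q^{\otimes k}$ under the two models. Then
$$\|\mathsf p_1-\mathsf p_0\|_{L^2(Q^{\otimes k})}^2=\iint(1+c_1xx'+c_2yy')^k\,d\nu\,d\nu\le\sum_{a+b\le k}\frac{(c_1k)^a(c_2k)^b}{a!\,b!}\nu(x^ay^b)^2\le C\zeta^2 .$$
Summing total variation over judges gives the first claim.

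For the second, restrict the mixture defining $\mathsf p_0$ to the symmetric set $\tau\le|x|\le2\tau$, which has mass $2\tau$. There $y=0$ and $|x\phi_1|\le\sigma/2$. Jensen's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give
$$\mathsf p_0\ge2\tau\exp(-k\sigma^2/4)\ge\tau ,$$
because the linear terms average to zero. The $\chi^2$ divergence for one judge is thus at most $C\zeta^2/\sigma$. It bounds the Kullback–Leibler divergence, which adds over judges. Pinsker's inequality completes the proof. ∎

## Appendix D. Proof of Lemma 4

Let $\Pi_\Lambda$ be the polynomials $\Psi(u,z)$ of total degree at most $\Lambda$, with the supremum norm on $[0,1]\times[-1,1]$. A. A. Markov's inequality for polynomials gives
$$\|\partial_u\Psi\|\le2\Lambda^2\|\Psi\|,\qquad\|\partial_z\Psi\|\le\Lambda^2\|\Psi\|.\tag{D.1}$$

**Lemma 5.** Let $M\ge32\Lambda^2$ be an integer. Every linear functional $\mathcal L$ on $\Pi_\Lambda$ can be written as
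$$\mathcal L(\Psi)=\int_0^1\Psi(u,\omega(Mu))\,\varphi(u)\,du,\qquad|\varphi|\le C\Lambda^4\|\mathcal L\|.$$

*Proof.* By (D.1), $|\Psi|\ge\|\Psi\|/2$ on a square of side $1/(8\Lambda^2)$ that lies in the domain and contains a maximizer. The horizontal side contains at least $M/(16\Lambda^2)$ full periods of $\omega(M\cdot)$. In each period, this function takes every value in $[-1,1]$. It therefore lies in the vertical side on a set of length at least $1/(8\Lambda^2M\|\omega'\|_\infty)$. Hence
$$\int_0^1|\Psi(u,\omega(Mu))|\,du\ge c\Lambda^{-4}\|\Psi\|.$$
So $\mathcal L$ defines a functional of norm at most $C\Lambda^4\|\mathcal L\|$ on a subspace of $L^1[0,1]$. The Hahn–Banach theorem supplies $\varphi$. ∎

We now construct $g$ on the two intervals. Put $c_g=\min(1-\underline g,\bar g-1)$.

*The interval $-Mh\le x\le0$.* Use coordinates $x=Mh(u-1)$ and $y=A_1z$. Let $\Psi_{\rm odd}$ be the part of $\Psi$ that is odd in $z$, and define
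$$\mathcal L_1(\Psi)=-\int_0^1\Psi_{\rm odd}(u,\omega(Mu))\,du .$$
If the first argument is frozen, the integral over a period is zero, because $\omega$ is odd and periodic. Thus (D.1) gives $\|\mathcal L_1\|\le2\Lambda^2/M$. Lemma 5 represents $\mathcal L_1$ by a function with $|\varphi_1|\le C\Lambda^6/M$, which is at most $c_g$ when $C_0$ is large.

Set $g=1+\varphi_1$ on this interval, and let $\nu_1$ be the corresponding part of $\nu$. For $a+b\le\Lambda$, the moment $\nu_1(x^ay^b)$ vanishes if $b$ is zero or odd. For even $b\ge2$,
$$\nu_1(x^ay^b)=\int_{-Mh}^0x^a\{A_1\omega(x/h)\}^b\,dx.\tag{D.2}$$
If $r=1$, put $g=1$ elsewhere. This proves the lemma in that case.

*The interval $0\le x\le\tau$, for $r\ge2$.* Use coordinates $x=\tau u$ and $y=A_0z$. Write $\Psi=\sum_b\Psi_b(u)z^b$, and define
$$\mathcal L_2(\Psi)=-\tau^{-1}\nu_1\Big(\sum_{b\le2r-2}\Psi_b(x/\tau)(y/A_0)^b\Big).$$
Iterating (D.1) gives $|\Psi_b|\le\Lambda^{2b}\|\Psi\|/b!$ on $[0,1]$. A Taylor expansion at zero, with derivatives again bounded by Markov's inequality, extends this bound to $[-\Lambda^{-2},0]$ at the cost of a factor $e^2$. By (5.2), $Mh/\tau\le1/M\le\Lambda^{-2}$. Therefore (D.2) and (5.2) give
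$$\|\mathcal L_2\|\le e^2\,\frac{Mh}{\tau}\sum_{b\le2r-2}\frac{(\Lambda^2A_1/A_0)^b}{b!}\le\frac{e^3}{M}.$$
Lemma 5 represents $\mathcal L_2$ by a function with $|\varphi_2|\le c_g$ when $C_0$ is large. Set $g=1+\varphi_2$ on this interval, and $g=1$ outside the two intervals.

For $a+b\le\Lambda$, we now have $\nu(x^ay^b)=1\{b\ge2r\}\,\nu_1(x^ay^b)$. In particular $\nu(1)=0$, so $g$ is a density. The stated bound follows from (D.2). ∎

## Appendix E. Proof of Theorem 1

### E.1 Coverage

Work on the event of Lemma 2. Fix $I$, $q$ and $r$ with $B_r(I,q)<\infty$. We claim that every $I_a$ contains a point where $|m-q|\le B_r(I,q)$.

For $r=0$, the judges in $\mathcal J_a(I)$ have $P_j\in I_a$. Their mean $\Delta_j(q)$ is at most $B_0$ in absolute value, and the intermediate value theorem gives the point.

For $r\ge1$, the piece $I_a$ contains at least $N_I$ leniencies, and those judges belong to $\mathcal J(I)$. One of them has $\Delta_j^{2r}\le S_r/N_I$. By item 4, this is at most $B_r^{2r}$.

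Since $m-q\in\Sigma_I(\beta,L')$, Lemma 1 places $m'(p)$ in every interval of (4.1).

### E.2 Upper bound

Remain on the same event. We use $\delta\le C\sigma\sqrt\lambda$ and the identities
$$v_r=\sigma^{1/\beta}\big\{\sigma^{1-1/\beta}(J\sigma)^{-1/2}\big\}^{1/(1+2r\beta)},\qquad\eta_r=\sigma^{\gamma/\beta}\,\sigma^{-(\gamma/\beta-1)/(1+2r\beta)},\tag{E.1}$$
the second for finite $t$.

Fix $p\in\mathcal P$, put $h=h_t$, and let $C_1$ be a large constant. If $C_1\lambda h>|\mathcal P|$, the trivial bound $2L$ suffices. Otherwise, since $h\ge1/J$, there is an $I\in\mathcal I$ containing $p$ with
$$C_1\lambda h\le|I|\le2C_1\lambda h,\qquad N_I\ge4\lambda Jh\ge4\lambda .$$
The Taylor polynomial of $m$ at $p$ of degree $\lceil t\rceil\le d$ has monomial coefficients bounded by $eL$. Rounding them toward zero gives $q\in\mathcal Q$ with
$$|m(p')-q(p')|\le L|p'-p|^\gamma+(d+1)/n\qquad(p'\in[0,1]).\tag{E.2}$$
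For $t=\infty$, round $m$ itself. All terms involving $\gamma$ are then absent, here and below.

*Case 1: $h\ge\sigma$.* For large $C_1$, we have $2\delta\le|I_a|/3$. Every judge in the middle third of $I_a$ then belongs to $\mathcal J_a(I)$, so $K|\mathcal J_a(I)|\ge c\lambda nh$. Item 3 and (E.2) give
$$B_0(I,q)\le C\{|I|^\beta+n^{-1}+(nh)^{-1/2}\}\le C|I|^\beta,$$
because $h\ge n^{-1/(2\beta+1)}$. Thus $|CB(p)|\le C(\lambda h)^s$.

*Case 2: $h<\sigma$.* Now $J\sigma>1$, and some $r\ge1$ has $\max(\eta_r,v_r)\le2h$. By (E.1), $v_r$ increases in $r$. Also $\bar r\ge c\log k$, so $\eta_{\bar r}\le C\eta_r$ for every $r\ge1$. Replacing $r$ by $\min(r,\bar r)$, we obtain $r\le\bar r$ with $\max(\eta_r,v_r)\le Ch$.

Every judge in $\mathcal J(I)$ has $P_j\in I^+$, and $|I^+|\le C\lambda\sigma$. Consequently,
$$|\mathcal J(I)|\le C\lambda J\sigma,\qquad|\Delta_j(q)|\le C(\lambda\sigma)^\gamma+C/n,\qquad13r\epsilon_r\le C\lambda^2\sigma .$$
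Item 4 gives $B_r^{2r}\le(3S_r+4\Gamma_r)/N_I$. Since $J\sigma n^{-2r}\le\sigma^{2r}\sqrt{J\sigma}$,
$$B_r^{2r}\le\frac{(C\lambda^C)^{2r}}{Jh}\Big(J\sigma^{1+2r\gamma}+\sigma^{2r}\sqrt{J\sigma}\Big)=\frac{(C\lambda^C)^{2r}}{h}\Big(\eta_r^{1+2r\beta}+v_r^{1+2r\beta}\Big).$$
Hence $B_r\le C\lambda^Ch^\beta$, with constants independent of $r$, and $|CB(p)|\le C\lambda^Ch^s$. As $n\ge4$, constants can be absorbed into a power of $\log n$.

### E.3 Lower bound

Suppose that $F_0\in\mathcal F_t$ and $F_1\in\mathcal F$ have $\mathrm{TV}\le1/4$. An honest band covers both MTE functions with $F_0$-probability at least $3/4-2\alpha>\alpha$. Therefore
$$w_t^*\ge\sup_{\mathcal P}|MTE_{F_1}-MTE_{F_0}|.\tag{E.3}$$

Choose $c_\omega\le1/2$ so small that, for $h\le1$, the function $c_\omega h^\beta\omega(x/h)$, restricted to whole periods and extended by zero, belongs to $\Sigma_{[0,1]}(\beta,1/8)$. We choose it so that the same holds with $\gamma$ in place of $\beta$ for $s\le t\le d$.

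*The term $h_{\rm or}$.* Let $h=ch_{\rm or}$. Compare $F(1,0)$ with $F(1,f_1)$, where
$$f_1=c_\omega h^\beta\omega(x/h)\,1\{0\le x\le h\}.$$
Reveal the leniencies, which can only increase TV. The two samples can be coupled to agree unless some judge falls in the support of $f_1$, so $\mathrm{TV}\le Jh$. Moreover, the $\chi^2$ divergence of $Q_{p,y}$ from $Q_{p,0}$ is $4y^2/p$, so $\mathrm{TV}^2\le Cnh^{2\beta+1}$. For small $c$, one of these bounds gives $\mathrm{TV}\le1/4$. By (E.3), $w_t^*\ge ch_{\rm or}^s$.

*The term $H=H_t$.* By (E.1), $v_r\to\sigma^{1/\beta}>\sigma\ge H$. Let $r\ge1$ be the first index with $v_r\ge H$. The definition of $H$ then implies
$$H\le\min(\eta_{r-1},v_r).\tag{E.4}$$
In particular, $r=1$ when $t=\infty$.

For large constants $C_2$ and $C_3$, set
$$\Lambda=\lceil C_2\log n\rceil,\qquad M=\lceil C_0\Lambda^6\rceil,\qquad\vartheta=M^{-C_3},$$
and
$$h=\vartheta H,\qquad A_1=c_\omega h^\beta,\qquad A_0=c_\omega(\tau/M)^\gamma .$$
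If $r=1$, take $A_0=0$ instead.

For $r\ge2$ and large $C_3$, we have $\Lambda^2A_1/A_0\le H^\beta/\sigma^\gamma$. The inequality $H\le\eta_{r-1}$ says that $(H/\sigma)(H^\beta/\sigma^\gamma)^{2r-2}\le1$. Since also $H\le\sigma$, the left side of (5.2) is at most $8M^2\vartheta/|\mathcal P|\le1$. The same bound holds for $r=1$.

Lemma 4 therefore gives $F(1,f_0)\in\mathcal F_t$ and $F(g,f_1)\in\mathcal F_s$. For $a+b\le\Lambda$, that lemma and $H\le v_r$ yield
$$\sigma^{-a-b}|\nu(x^ay^b)|\le Mh(A_1/\sigma)^{2r}\le M\vartheta\,H^{1+2r\beta}\sigma^{-2r}\le M\vartheta\sqrt{\sigma/J}.$$
The measure $\nu$ has total mass at most two in absolute value and is supported in $[-\sigma/2,\sigma/2]^2$. For $a+b>\Lambda$, the left side above is thus at most $2^{1-\Lambda}$.

The second part of Lemma 3 gives $\mathrm{TV}\le C(M\vartheta+2^{-\Lambda}\sqrt n)\le1/4$. The two MTE functions differ by at least $ch^s$ somewhere in $\mathcal P$. By (E.3), $w_t^*\ge(\log n)^{-C}H_t^s$. ∎

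## Appendix F. Proof of Theorem 2

*Upper bounds.* Use (4.1) with $d=\lceil s\rceil$. Reject monotonicity if the band contains no nonincreasing function. Reject constancy if the band contains no constant function, or if its width exceeds the bound of Theorem 1 for $t=\infty$. A model in $\mathcal F_s$ with constant MTE belongs to $\mathcal F_\infty$. On the event of Lemma 2, each test therefore accepts a true null and rejects at the stated separation.

*Lower bounds.* If a null and an alternative have $\mathrm{TV}\le1/4$, the two error probabilities cannot both be at most $\alpha$. For constancy, use the two pairs in Section E.3 with $t=\infty$. In both, the null is $F(1,0)$, and $f_1'$ rises from zero to at least $ch^s$ within $\mathcal P$. The first pair also gives the term $h_{\rm or}^s$ for monotonicity.

It remains to obtain $\sigma^s$ for monotonicity. Take $\Lambda,M,\vartheta$ as in Section E.3, and apply Lemma 4 with
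$$r=\Lambda,\qquad h=\vartheta\sigma,\qquad A_1=c_\omega h^\beta,\qquad A_0=\Lambda^2A_1 .$$
Condition (5.2) holds for large $C_3$. All moments of $\nu$ of degree at most $\Lambda$ vanish.

Fix a smooth concave $\psi$ that is zero on $(-\infty,-2]$, affine on $[2,\infty)$, and has $\psi''=-1$ on $[-1,1]$. Add to both $f_0$ and $f_1$ the function
$$f_*=A_0M^2\|\omega''\|_\infty\,\psi(x/\tau).$$
For large $C_3$, both $f_0$ and $f_*$ belong to $\Sigma_{[0,1]}(\beta,1/16)$, so both sums define models in $\mathcal F_s$.

The function $f_0+f_*$ is concave and hence satisfies the null. Within one period of length $h$ in $-Mh\le x\le0$, the derivative of $f_1+f_*$ rises by at least
$$\frac{A_1}{h}\Big\{\max\omega'-\|\omega''\|_\infty(\Lambda Mh/\tau)^2\Big\}\ge ch^s .$$
Its distance from the nonincreasing functions is therefore at least $ch^s/2$.

Adding $f_*$ pushes $\nu$ forward under $(x,y)\mapsto(x,y+f_*)$. This map is quadratic on the support of $\nu$. The new measure thus annihilates polynomials of degree at most $\Lambda/2$, and for large $C_3$ it is supported in $[-\sigma/2,\sigma/2]^2$. The first part of Lemma 3 gives $\mathrm{TV}\le CJ2^{-\Lambda/2}\le1/4$ for large $C_2$. ∎

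## Appendix G. Proof of Theorem 3

### G.1 Polynomial models

The case $k\ge2d$ follows from Theorem 1. Let $k<2d$, and take $f_0(p)=cp^d$ with $c$ small, so that $F(1,f_0)\in\mathcal F_\infty$. By Appendix C, the law of the data under $F(g,f)$ depends only on the functional
$$\Psi\mapsto\int\Psi(p,f(p))\,g(p)\,dp,\qquad\Psi\in\Pi_k .$$

Fix two disjoint open intervals $O,O'\subset\mathcal P$. At $(1,f_0)$, the derivative of this functional in a direction $(\dot g,\dot f)\in C_c^\infty(O)^2$ is
$$\Psi\mapsto\int\{\Psi(p,f_0)\,\dot g+\partial_y\Psi(p,f_0)\,\dot f\}\,dp .$$
These derivatives span the dual of $\Pi_k$. Otherwise, a nonzero $\Psi\in\Pi_k$ would satisfy $\Psi=\partial_y\Psi=0$ along $y=cp^d$. It would then be divisible by $(y-cp^d)^2$, which has degree $2d>k$.

Choose a finite-dimensional space of directions on which the derivative is bijective. Add to $f_0$ a small nonzero bump in $C_c^\infty(O')$. By the implicit function theorem, a small correction from the chosen space restores the functional exactly. Taking $\Psi=1$ shows that the corrected $g$ is a density. The new model lies in $\mathcal F_s$, gives the same law of the data for every $J$, and has a different MTE on $O'$. Apply (E.3).

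### G.2 Four cases

Let $\mathcal S$ be the countable set of step functions on $\mathbb R\times\{0,1\}$ with finitely many rational breakpoints and rational values. It is dense in $L^2$ of every probability measure on that space.

Enumerate, by $i=1,2,\dots$, all choices of an integer $N\ge1$, rational numbers $\theta_0,\dots,\theta_N$, and functions $\phi_1,\dots,\phi_N\in\mathcal S$. For choice $i$, put $\phi_0=1$, $q_i(p)=\sum_a\theta_ap^a$ and $\Theta=\sum_a|\theta_a|$. Define
$$e_0=m-\sum_{a=0}^N\theta_a\pi_{\phi_a},\qquad e_a(p)=\pi_{\phi_a}(p)-p\,\pi_{\phi_{a-1}}(p)\quad(1\le a\le N).$$
Telescoping gives $\pi_{\phi_a}(p)-p^a=\sum_{b=1}^ap^{a-b}e_b(p)$. Hence $|m-q_i|\le|e_0|+\Theta\sum_{a\ge1}|e_a|$, and in every model
$$\int(m-q_i)^2dG\le\mathcal E_i:=2\int e_0^2\,dG+2N\Theta^2\sum_{a=1}^N\int e_a^2\,dG .$$

The variables
$$Y_{j1}-\sum_a\theta_a\phi_a(Y_{j1},D_{j1})\qquad\text{and}\qquad\phi_a(Y_{j1},D_{j1})-D_{j2}\,\phi_{a-1}(Y_{j1},D_{j1})$$
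have conditional means $e_0(P_j)$ and $e_a(P_j)$. Multiply each by its copy from cases 3 and 4, and combine the products with the weights in $\mathcal E_i$. This gives variables $W_{ij}$ that are i.i.d. over $j$ with mean $\mathcal E_i$. By Assumption 2, their variance is at most a known number $\Omega_i$.

By Chebyshev's inequality and a union bound, with probability at least $1-\alpha$,
$$\mathcal E_i\le U_i:=\frac1J\sum_jW_{ij}+\sqrt{\frac{2^i\Omega_i}{\alpha J}}\qquad\text{for all }i .$$
Define the band at $p$ as the set of values $f'(p)$ over all $f\in\Sigma_{\mathcal P}(\beta,L)$ satisfying
$$\underline g\int_{\mathcal P}(f-q_i)^2\le U_i\qquad\text{for all }i .$$
This set is an interval by convexity. On the event above, $m$ satisfies the constraints, so the band is honest.

Any two admissible functions satisfy $\underline g\int_{\mathcal P}(f-\tilde f)^2\le4U_i$. For an interval $I\subset\mathcal P$ of length $h$, each $I_a$ thus contains a point where $|f-\tilde f|\le C\sqrt{[U_i]_+/h}$. By Lemma 1, the width is at most
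$$C\big(h^{-3/2}[U_i]_+^{1/2}+h^s\big)\qquad\text{for every }i\text{ and }h\le|\mathcal P| .$$

For fixed $i$, $U_i\to\mathcal E_i$ in probability. It therefore suffices to show that $\inf_i\mathcal E_i=0$ at a complete model. First choose a rational polynomial $q$ uniformly close to the continuous function $m$. Then use completeness to choose $\phi_a\in\mathcal S$ with $\pi_{\phi_a}\to p^a$ in $L^2(G)$. Along these choices, $\mathcal E_i\to2\int(m-q)^2dG$, which is arbitrarily small.

### G.3 Three cases

Let $U$ be uniform on $[-1/6,1/6]$. Independently, let $S=\pm1/2$ with equal probabilities, and let $S'$ take the values $-1,0,1$ with probabilities $1/8,3/4,1/8$. The first three moments of $S$ and $S'$ agree. Define
$$P=\tfrac12+U+\tfrac S3,\qquad P'=\tfrac12+U+\tfrac{S'}3 .$$
Then $P$ is uniform on $[1/6,5/6]$, and $P'$ has density at least $3/8$ on $[0,1]$.

For a smooth $f$ with compact support in $(1/6,1/2)\cup(1/2,5/6)$, put
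$$f[u,z]=(\tfrac12-z)f(\tfrac13+u)+(\tfrac12+z)f(\tfrac23+u).$$
We have $f(P)=f[U,S]$. Define $\tilde f$ by $\tilde f(P')=f[U,S']$. This function is smooth on $[0,1]$ and vanishes near $0$, $1/3$, $2/3$ and $1$.

Choose such functions $f_1,f_2,\dots$ with dense span in $L^2[1/6,5/6]$. Take $f_1$ supported near an interior point $p$ of $\mathcal P$ that is not a multiple of $1/6$, with $f_1'(p)\ne0$. The values of $\tilde f_1$ near $p$ involve $f_1$ only near points at distance at least $1/6$ from $p$. If the support is small, then $\tilde f_1'(p)=0$.

Let $\mathsf L_l$ be the Legendre polynomials on $[0,1]$, so that $|\mathsf L_l|\le1$ and $\mathsf L_1(y)=2y-1$. In model $F_0$, leniency is distributed as $P$, and $Y^0$ is uniform on $[0,1]$ and independent of $V$. Given $V=v$, the density of $Y^1$ on $[0,1]$ is
$$1+\sum_{l\ge1}\varepsilon_lf_l'(v)\mathsf L_l(y).$$
Model $F_1$ uses $P'$ and $\tilde f_l$ instead. The two mean functions are $1/2+\varepsilon_1f_1/6$ and $1/2+\varepsilon_1\tilde f_1/6$. For sufficiently small $\varepsilon_l>0$, both models are well defined and lie in $\mathcal F$, and their MTEs differ at $p$.

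Under $F_0$, the conditional density of a case given $P$ is $1-P$ on $\{D=0\}$ and
$$P+\sum_l\varepsilon_lf_l(P)\mathsf L_l(y)$$
on $\{D=1\}$. Thus $\pi_{D\mathsf L_l(Y)}$ is a nonzero multiple of $f_l$, and $F_0$ is complete.

Given $U$, this density is affine in $S$. Under $F_1$, the density is the same affine function of $S'$. The joint density of at most three cases is therefore a polynomial of degree at most three in $S$ or $S'$, and the two models give the same law of the data. An honest band covers both MTE functions with $F_0$-probability at least $1-2\alpha$.

Finally, suppose that coverage is required only at complete models. Choose $\psi_2,\psi_3,\dots\in C_c^\infty(0,1)$ with dense span in $L^2[0,1]$ and $\sum_l\|\psi_l'\|_\infty\le1$. In $F_1$, replace the conditional density of $Y^0$ by $1+\varepsilon\sum_{l\ge2}\psi_l'(v)\mathsf L_l(y)$, with $0<\varepsilon\le1$. This leaves $m$ unchanged and moves the law of the sample by at most $n\varepsilon$ in total variation. The new model is complete, because $\pi_{(1-D)\mathsf L_l(Y)}$ is a nonzero multiple of $\psi_l$. Letting $\varepsilon\to0$ gives the same conclusion. ∎
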